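# Exact Thresholds for Retarded Learning with Heavy Tails, Atoms or Dimension-Dependent Structure

Claude

*Autonomous unpublished manuscript*

Herschkowitz and Opper [1] asked how many examples are needed before a hidden direction can be learned. In their model, now also called non-Gaussian component analysis, $w$ is uniform on the unit sphere of $\mathbb R^N$. The data $X=(x_1,\dots,x_m)$ are
$$x_\mu=\lambda_\mu w+z_\mu ,$$
where the $\lambda_\mu$ are independent with a known law $P$, and the $z_\mu$ are independent standard Gaussian vectors orthogonal to $w$. Let $Z$ be the likelihood ratio of $X$ against the standard Gaussian law $\gamma$, with $Z=\infty$ on the singular part. The Bayes learner improves on the trivial cumulative risk by $\Delta R=E\ln Z$.

From a second-moment bound on $\Delta R$, ref. [1] concluded that, when $\overline\lambda=0$, nothing is learned until $\alpha=m/N$ reaches $\alpha_{lb}=(1-\overline{\lambda^2})^{-2}$. Buhot, Gordon and Nadal [2] showed that this bound can leave zero earlier, through a first-order transition. They left the true threshold $\alpha^*$ undetermined, but asserted that $0<\alpha^*\le\alpha_{lb}$ whenever $\overline\lambda=0$.

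Let $P_q$ be the law of $\sqrt q\,\lambda+\sqrt{1-q}\,\xi$, with $\xi$ standard Gaussian, and put
$$f_q=\frac{dP_q}{d\gamma},\qquad \Psi(q)=D(P_q\|\gamma),\qquad J(q)=-\tfrac12\,[\,q+\ln(1-q)\,].$$
The replica method [3,4] predicts $\Delta R/N\to\sup_q[\alpha\Psi(q)-J(q)]$. Formulas of this kind have been proved for additive spikes [5] and for supervised models [6]. The free energy of the unplanted spherical perceptron with a bounded continuous potential is obtained in [7]. These results concern a fixed model, under regularity assumptions, with $m$ proportional to $N$. For certain discrete laws, $N+1$ examples are known to suffice [8].

Here we determine the exponential growth rate of $Z$ with no assumption on $P$, which may be singular, have no moments, or change with $N$. **The only restriction, in force throughout, is $\ln m\le N^{o(1)}$.** Under mild further conditions this gives the exact onset of learning. For fixed $P$ it gives a necessary and sufficient condition for retarded learning, and zero mean turns out not to suffice.

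In this generality, $m\Psi$ has to be replaced by its empirical version. Choose a unit vector $w^\perp\perp w$ as a function of $w$, and put $u_q=\sqrt q\,w+\sqrt{1-q}\,w^\perp$. Define
$$L(q)=\sum_{\mu=1}^m\ln f_q(u_q\cdot x_\mu),\qquad 
\Gamma(\beta)=\sup_{k\ge0}\Big[\frac{\beta L(q_k)}N-J(q_k)\Big],$$
where $q_k=1-e^{-k/\lceil\sqrt N\rceil}$ are the *grid points*. The quantity $L(q)$ involves only one-dimensional variables, and its mean is $m\Psi(q)$. We write $[x]_K=\min(x,K)$, and "whp" for "with probability tending to one as $N\to\infty$".

**Theorem 1.** *For every sequence of laws $P=P_N$ and all fixed $\epsilon\in(0,1)$ and $K>0$, whp*
$$[\Gamma(1-\epsilon)]_K-\epsilon\ \le\ [N^{-1}\ln Z]_K\ \le\ [\Gamma(1+\epsilon)]_K+\epsilon .$$

Let $Q_m$ be the largest value of $E(\hat w\cdot w)^2$ over unit-vector estimators $\hat w(X)$, and set
$$m^*(\delta)=N\inf_{\delta\le q<1}J(q)/\Psi(q).$$

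**Theorem 2.** *Let $P=P_N$ and fix $\epsilon\in(0,1)$.*

*(a) Suppose that $\frac mN E[\lambda^2;\lambda^2>sN]\to0$ for every $s>0$. If $m\ge(1+\epsilon)m^*(\delta)$ for some fixed $\delta>0$, then $\liminf Q_m>0$.*

*(b) Suppose that $P=(1-p)P^c+pP^s$, where $P^c$ has Lebesgue density at most $\exp(e^{\sqrt N})$, and either $P^s$ is discrete or $mp\le(1-\epsilon)N$. If, for every fixed $\delta>0$, $m\le(1-\epsilon)m^*(\delta)$ for all large $N$, then $Q_m\to0$.*

For fixed $P$, let $\alpha^*$ be the supremum of the $\alpha\ge0$ such that $Q_{\lfloor\alpha N\rfloor}\to0$.

**Corollary 3.** *Let $P$ be fixed.*

*(i) If $P$ has no singular continuous part, then*
$$\alpha^*=\inf_{0<q<1}\frac{-q-\ln(1-q)}{2\,D(P_q\|\gamma)} .$$

*(ii) For every $P$, $\alpha^*>0$ if and only if*
$$\overline\lambda=0\quad\text{and}\quad P(|\lambda|>t)=O(t^{-4}\ln t)\ \text{ as }t\to\infty.$$

*(iii) If $D(P\|\gamma)<\infty$ and $m/N\to\alpha$, then $\Delta R/N\to\sup_q[\alpha\Psi(q)-J(q)]$.*

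Two families illustrate Theorem 2 when $m\gg N$. First take $dP/d\gamma\propto g(\lambda/h)$, where $g$ is fixed, smooth, positive, nonconstant and 1-periodic with mean one, and $e^{-N}\le h\to0$. This includes the Gaussian pancakes of [9] at a fixed ratio of thickness to spacing. Put $D_g=\int_0^1g\ln g$. The Fourier series of $g$ gives $\Psi(q)=O(h)$ for $1-q\ge h^2\ln(1/h)$. Everywhere $\Psi\le D_g+o(1)$, with asymptotic equality at $1-q=h^2/\ln(1/h)$. Learning therefore starts at
$$m\sim N\ln(1/h)/D_g .$$

Next take $dP/d\gamma=1+\theta g$, where $g=\sum_{j\ge2}c_jH_j\neq0$ is fixed and bounded, the $H_j$ are the orthonormal Hermite polynomials, and $N^{-O(1)}\le\theta\to0$. Then $\Psi(q)\sim\frac12\theta^2\sum c_j^2q^j$ uniformly in $q$. Learning starts at $m\sim2N\theta^{-2}\inf_q\big[J(q)/\sum c_j^2q^j\big]$.

In limiting cases, $L$ cannot be replaced by its mean. Draw $\lambda\in[0,1]$ with fair binary digits. Then, independently for each $k$, set the digits in positions $(k!,(k+1)!]$ to zero with probability $p\in(0,1)$. The first $n$ digits have entropy at least $(1-p)n\ln2$, so $\Psi\le pJ+O(1)$. Yet almost surely infinitely many blocks are zero in all $m$ examples, and at the corresponding scales $L(q)\sim mJ(q)$. For $1<\alpha<1/p$ the replica value is thus finite, whereas $N^{-1}\ln Z\to\infty$ in probability by Theorem 1.

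We turn to the proofs. The main ingredient is Lemma 4, a one-sided version of the Gaussian approximation of random projections [10], whose error is small enough to be summed over all $m$ examples. Its peeling step is modelled on spread approximations [11]. It feeds a discrete form of Mourrat's Hamilton–Jacobi method [12]. Theorem 2(a) also uses a conditioned second moment, as in [13].

Constants $C$ may depend on fixed parameters, but not on $N$. We write $\varphi_t$ for the centred Gaussian density of variance $t$, and $S(g)=\int\vartheta(g)\,d\gamma$ with $\vartheta(u)=u\ln u-u+1$. Four standard facts are used repeatedly.

**(A)** Call $T\ge0$ a *test* if its mean under the reference law is at most one. It may use independent randomness. If $Z$ is the likelihood ratio of the actual law, Markov's inequality gives $\Pr(T>e^sZ)\le e^{-s}$.

**(B)** For $0<t<1$ let $U(x,t)=\int\varphi_t(\lambda-x)\varphi_1(\lambda)^{-1}P(d\lambda)$. This solves the heat equation, and $f_q(y)=U(\sqrt q\,y,1-q)$. Comparing Gaussian kernels gives, for $t<t'$,
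$$U(x,t)\le (t'/t)^{1/2}e^{(x-x')^2/(2(t'-t))}\,U(x',t').$$
Hence, for at most $m+1$ such functions, possibly built from different laws,
$$\prod_\mu U_\mu(b_\mu,t)\le C\prod_\mu U_\mu(b'_\mu,t')\tag{1}$$
whenever $1+\frac1m\le t'/t\le(1+\frac1m)^2$ and $\sum_\mu(b_\mu-b_\mu')^2=O(t/m)$.

**(C)** For $B\ge1$ and $u\ge0$, we have $u\,\min(\ln u,B)^2\le CB\,\vartheta(u)$.

**(D)** $\Psi$ is nondecreasing. It is convex, by the exponential decay of Fisher information along the Ornstein–Uhlenbeck flow. A point mass at $\lambda$ has $\Psi=J+q\lambda^2/2$, so in general $\Psi\le J+q\overline{\lambda^2}/2$. For a finite mixture with weights $p_i$,
$$\sum p_i\Psi_i+\sum p_i\ln p_i\le\Psi\le\sum p_i\Psi_i .\tag{2}$$
The Donsker–Varadhan inequality, applied to $\frac14y^2\,1\{|y|\ge\sqrt q\,b\}$, gives
$$\tfrac q8\,E[\lambda^2;|\lambda|\ge b]\le\Psi(q)+2e^{-qb^2/4}.\tag{3}$$

Fix an integer $\ell=N^{o(1)}$ with $e^\ell\ge mN$, and put $a=\ell^2$ and $\eta=e^{-\ell^2}$. Call $P$ *regular* if $P=P^b_{1-\eta}$ for some law $P^b$ on $[-a,a]$. Its density $f=dP/d\gamma$ then satisfies $f,|f'|\le e^{\ell^4}$.

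For a unit vector $u$, define the two-sided cap $\mathcal C(u,s)=\{w:1-(u\cdot w)^2\le s^2\}$. For a probability measure $\nu$ on the sphere, put $f^\nu(x)=\int f(w\cdot x)\,\nu(dw)$.

**Lemma 4.** *Let $P$ be regular, $\delta\in(0,1)$ fixed and $\ln(1/\sigma)\le N^{o(1)}$. If $\nu(\mathcal C(u,\sigma))\le2e^{-\sqrt N}$ for all $u$, then for large $N$*
$$S(f^\nu)\le\Psi\big(1-(1-\delta)\sigma^2\big)+e^{-N^{0.01}} .$$

*Proof.* Put $\Lambda=N^{0.4}$ and $\theta=N^{-0.05}$. We remove pieces of $\nu$ one at a time, and write $\nu'$ for what remains. While $\nu'$ has mass above $e^{-N^{0.2}}$, remove a cap $\mathcal C=\mathcal C(u,s)$ that maximizes $s^{-\Lambda}\nu'(\mathcal C(u,s))$ over $u$ and $s\in[\sigma/2,1]$. Comparison with $s=1$ and the hypothesis show that $s>\sigma$ and $\nu'(\mathcal C)\ge\sigma^\Lambda e^{-N^{0.2}}$. In particular, the process stops.

On $\mathcal C$ write $w=\rho u+\tau v$, with $\tau=\sqrt{1-\rho^2}$ and $v\perp u$ a unit vector. Relative to $\nu'(\mathcal C)$, the set $\{\tau\le\sigma\}$ has mass at most $e^{-\sqrt N/2}$. By maximality, $\{\tau\le s/2\}$ has relative mass at most $2^{-\Lambda}$.

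Let $e\perp u$ be a unit vector. A point of $\mathcal C$ with $|w\cdot e|\ge\theta s$ lies in one of the caps $\mathcal C(u_\pm,s\sqrt{1-\theta^2})$, where $u_\pm\propto\sqrt{1-s^2}\,u\pm\theta s\,e$. By maximality again, $\{|v\cdot e|>2\theta\}$ has relative mass at most $3\exp(-N^{0.3}/2)$.

Discard $\{\tau\le\sigma\}$ and cut the range of the angle $\arccos\rho$ into $\lceil e^{N^{0.2}}\rceil$ equal intervals. Discard those of relative mass below $e^{-2N^{0.2}}$. On each remaining interval, replace the angle by one of its values there.

The functional $S$ is convex, and $|S(g)-S(g')|\le e^{\ell^4}\|g-g'\|_1^{1/2}$ when $0\le g,g'\le e^{\ell^4}$. These operations therefore cost at most $e^{-N^{0.1}}$. It remains to treat a measure $\nu$ on which $\rho$ and $\tau>\sigma$ are constant and
$$\nu(|v\cdot e|>2\theta)\le \exp(-N^{0.3}/3)\quad\text{for every unit vector } e .$$

Write $x=tu+x'$ with $x'\perp u$, and expand $f(\rho t+\tau y)=\sum_jb_j(t)H_j(y)$. Then $f^\nu=\sum_jb_j(t)\bar H_j(x')$, where $\bar H_j(x')=\int H_j(v\cdot x')\,d\nu$. With $d=\lfloor N^{0.2}\rfloor$,
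$$\|\bar H_j\|_2^2=\iint(v\cdot v')^j\,d\nu\,d\nu\le(3\theta)^{\min(j,d)} .$$

Put $q=1-(1-\delta)\tau^2$ and define
$$g(t,y)=\sum_j\delta^{j/2}b_j(t)H_j(y)=f_q\Big(\frac{\rho t+\tau\sqrt\delta\,y}{\sqrt q}\Big),\qquad 
W(x',y)=\sum_{j\le d}\delta^{-j/2}\bar H_j(x')H_j(y).$$
Then $S(g)=\Psi(q)$, both Gaussian marginals of $W$ equal one, and
$$\Big\|f^\nu-\int W g\,\gamma(dy)\Big\|_2\le(3\theta)^{d/2}\|f\|_2 .$$

The $j$th term of $W$ lies in the Gaussian chaos of order $2j$. Hypercontractivity with $p=N^{0.02}$ gives
$$\|W-1\|_p\le\sum_{j\ge1}\big(p\sqrt{3\theta/\delta}\big)^j\le\tfrac12 .$$
So the negative part of $W$ has integral at most $2^{-p}$. The Markov kernel $\tilde W=W_+/\int W_+\,\gamma(dy)$ therefore satisfies $\|\tilde W-W\|_1\le2^{1-p}$. By Jensen's inequality,
$$S\Big(\int\tilde Wg\,\gamma(dy)\Big)\le\int\tilde W\,\vartheta(g)\,d\gamma\le\Psi(q)+2^{1-p}e^{2\ell^4}.$$
The continuity estimate for $S$ and the monotonicity of $\Psi$ finish the proof. ∎

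Now give the learner a side observation $Y=\sqrt{NR}\,w+g$ of *strength* $R$, with $g$ standard Gaussian. Let $Z_j(R)$ be the likelihood ratio of $j$ examples together with $Y$, and put $F_j(R)=N^{-1}E\ln Z_j(R)$.

**Proposition 5.** *Let $P$ be regular, with $mS(f)\le N\ell^3$. Let $R_0$ be bounded and $A(q)=\frac mN\Psi(q)+\frac12R_0q$. For fixed $\epsilon>0$, whp*
$$\sup_q[A-J]-o(1)\le N^{-1}\ln Z_m(R_0)\le\sup_q[(1+\epsilon)A-J]+o(1).$$

*Proof.* Let $\nu$ be the posterior and $M$ its mean. The function $F_j$ is convex, with $F_j'=\frac12E|M|^2$ [14]. By the chain rule,
$$N(F_{j+1}-F_j)(R)=E\,S(f^\nu)\in[0,S(f)].\tag{4}$$
This is nondecreasing in $R$, because $S$ is convex. Moreover,
$$\frac{N-3}{2N}\ln(1+R)-\frac{\ln N}N\le\frac R2-F_0(R)\le\frac12\ln(1+R).\tag{5}$$
Indeed, the middle term is $I(w;Y)/N$, and the upper bound is the Gaussian capacity. For the lower bound, apply Donsker–Varadhan to $-\frac{N-3}2\ln(1-\rho^2)$, with $\rho=w\cdot Y/|Y|$. Under independence, $\rho$ has density at most $\sqrt N(1-\rho^2)^{(N-3)/2}$. Under the actual law, linear estimation gives $E(1-\rho^2)\le1/(1+R)$.

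Consider
$$\iota_j(R)=\sqrt{NR}\,Y\cdot w-NR/2-\ln Z_j(R),$$
whose mean is $N(R/2-F_j(R))$. By rotation invariance, its law given $w$ does not depend on $w$. Deleting an example changes it by $\ln f^\nu(x)$, where $\nu$ is the posterior given the remaining data and $x$ has conditional density $f^\nu$. The Efron–Stein and Gaussian Poincaré inequalities, together with (C), give for every $R$
$$\operatorname{Var}\iota_j(R)\le C\ell^4jS(f)+NR\,E|w-M|^2\le N^{1+o(1)}.\tag{6}$$
It thus suffices to bound $F_m(R_0)$. If $m<\sqrt N$, then $mS(f)=o(N)$ and (4)–(5) give the claim. Assume $m\ge\sqrt N$, and fix a small $\delta>0$.

*Lower bound.* Given $q'\in[0,1)$, put $q=1-(1-\delta)(1-q')$, $t=\delta/(1-q)$ and $n=\lfloor mN^{-1/4}\rfloor$.

Project $n$ new examples on $u=M/|M|$, with $u$ arbitrary if $M=0$. Given $\rho=u\cdot w$, the projections are independent, each with divergence $\Psi(\rho^2)$ from $\gamma$. The laws at $\rho$ and $\rho'$ have relative entropy at most $Ca^2\eta^{-2}(\rho-\rho')^2$. A net of mesh $\eta/(am)$ then shows that the projections carry information $O(\ell^2)$ about $\rho$. Since $E\rho^2\ge2F_j'$, data processing and convexity yield
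$$N(F_{j+n}-F_j)(R)\ge n\Psi\big(2F_j'(R)\big)-O(\ell^2).\tag{7}$$

Let
$$a_j=\min_{R\ge0}\ \frac1t\int_R^{R+t}\Big[F_j(s)-\frac{qs}2\Big]ds .$$
By (5), the minimum exists and $a_0\ge-J(q)$. At a minimizer $R$ for $j+n$, we have $F_{j+n}(R+t)-F_{j+n}(R)\ge qt/2$. By (4), the average of $2F_j'$ over $[R,R+t]$ is then at least $q-2nS(f)/(Nt)\ge q'$.

Averaging (7) over this interval gives $a_{j+n}-a_j\ge\frac nN\Psi(q')-O(\ell^2/N)$. Sum over the $O(N^{1/4})$ batches, and use that $F_m(s)-qs/2$ has slope at most $(1-q)/2$. The result is
$$F_m(R_0)\ge A(q')-J(q')-O(\delta),$$
uniformly in $q'$.

*Upper bound.* Put $\psi(c,R)=\frac c2\ln(1+R/c)$ and $c_j=1-\delta-(1-2\delta)j/m$. Define
$$b_j=\max_{R\ge0}\big[\psi(c_j,R)-R/2+F_j(R+jR_0/m)\big].$$
By (4)–(5), $b_0=O(\delta)$, and every maximizer satisfies $\ln(1+R)\le N^{o(1)}$. Also $F_m(R_0)\le b_m$.

Take a maximizer $R$ for $j+1$, and set
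$$R'=R+\frac{(j+1)R_0}m,\qquad \sigma^2=\frac{c_{j+1}}{c_{j+1}+R},\qquad t=\frac{\delta^2}{\sigma^2}.$$
Maximality gives $2F'_{j+1}(R')\le1-\sigma^2$. Comparing $R$ with $R+t$ and using (4) also gives
$$E[\iota_j(R'+t)-\iota_j(R')]\ge\tfrac12N\delta^2(1-\delta/2)-o(N).\tag{8}$$

Suppose that at most $2e^{\sqrt N}$ points $y_i\in\mathbb R^N$ are chosen from $j$ examples and a side observation of strength $R'$. We claim that
$$\Pr\big(\min_i|w-y_i|^2\le(1-\delta)\sigma^2\big)\le N^{-1+o(1)}.\tag{9}$$
To see this, add an independent observation $Y'=\sqrt{Nt}\,w+g'$. Apply (A) conditionally, taking as test the uniform mixture of unit Gaussians centred at the points $\sqrt{Nt}\,y_i$. Except with probability $e^{-\sqrt N}$, the nearest $y_i$ satisfies
$$\iota_j(R'+t)-\iota_j(R')\le3\sqrt N+\tfrac12Nt|w-y_i|^2+\sqrt{Nt}\,g'\cdot(w-y_i).$$
On the event in (9), the right side is at most $\frac12N\delta^2(1-\delta)+N^{2/3}$, except with superpolynomially small probability. This falls below the mean (8) by a constant times $N$. So (6) and Chebyshev's inequality prove (9).

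From the posterior, successively remove caps $\mathcal C(u,\sigma')$, with $\sigma'=\sqrt{1-\delta}\,\sigma$, whose remaining mass exceeds $e^{-\sqrt N}$. Each cap lies in two balls of radius $\sigma'$. By (9), the removed mass has expectation at most $N^{-1+o(1)}$. When it is below $1/2$, Lemma 4 applies to the normalized remainder. With $q=1-(1-\delta)^2\sigma^2$, (4) and the convexity of $S$ give
$$m(F_{j+1}-F_j)(R')\le\tfrac mN\Psi(q)+o(1).$$
By monotonicity, the same bound holds at $R'-R_0/m$.

Finally, $\partial_c\psi(c,R)=J(R/(c+R))$, which equals $J(q)+O(\delta)$ for $c\in[c_{j+1},c_j]$. Evaluate the maximum defining $b_j$ at the same $R$, and use $2F'_{j+1}(R')\le q$. This yields
$$m(b_{j+1}-b_j)\le A(q)-(1-2\delta)J(q)+O(\delta).$$
Sum over $j$ and let $\delta\to0$. ∎

We return to an arbitrary $P$. Call an example *large* if $|\lambda_\mu|>a$, and *small* otherwise. Let $\Xi$ record which examples are large, and their values $\lambda_\mu$. Let $n$ be their number and $R=N^{-1}\sum_{\rm large}\lambda_\mu^2$, so that $n\le NR/\ell^4$. Let $P^b$ be $P$ conditioned on $[-a,a]$, or $\delta_0$ if this interval is null. Put
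$$A(q)=\frac{m-n}N\,\Psi^b(q)+\frac{Rq}2 .$$

**Lemma 6.** *Whp, $|L(q)/N-A(q)|\le o(1)\,(1+R+A(q))$ at all grid points $q\le1-\eta$.*

*Proof.* Write $y_\mu=u_q\cdot x_\mu=\sqrt q\,\lambda_\mu+\sqrt{1-q}\,\xi_\mu$ and $L^b=\sum_{\rm small}\ln f^b_q(y_\mu)$. Apply (A), conditionally on $\Xi$, to the test $e^{L}$. This gives
$$L\le L^b+\tfrac12\sum_{\rm large}(y_\mu^2+\ell^2)+\sqrt N .$$
Apply it unconditionally to $\prod_\mu\big[(1-\frac1{2m})f_q^b(y_\mu)+\frac1{4m}e^{-|y_\mu|}/\varphi_1(y_\mu)\big]$. This gives
$$L\ge L^b+\sum_{\rm large}\big(\tfrac12y_\mu^2-|y_\mu|-2\ell\big)-2\sqrt N .$$
Each bound fails with probability at most $e^{-\sqrt N}$. Whp $\sum_{\rm large}\xi_\mu^2\le n\ell$, and then $L=L^b+NRq/2+o(N)(1+R)$.

Given $\Xi$, the sum $L^b$ has mean $\bar L=(m-n)\Psi^b(q)$. By (C), its variance is at most $C\ell^4\bar L$. It therefore deviates by more than $N^{-0.1}(N+\bar L)$ with probability at most $N^{-0.8+o(1)}$. There are only $N^{1/2+o(1)}$ grid points to consider. ∎

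Large examples act as a side observation. Given numbers $k_\mu$, let $Z^{\mathbf k}$ be the likelihood ratio of the following model: along $w$, example $\mu$ has the regular law $P^b_{1-\eta}$ if $k_\mu=0$, and the law $\mathcal N(k_\mu,1)$ otherwise. Examples of the second kind enter only through $\exp\sum(k_\mu w'\cdot x_\mu-k_\mu^2/2)$, so they amount to a side observation of strength $\sum k_\mu^2/N$.

Suppose that $k_\mu=0$ on small examples and $|k_\mu-\lambda_\mu|\le1$ on large ones. The strength is then $(1+o(1))R$, and $\sum|k_\mu|\le2NR/a$. Consequently:

**(E)** Resetting the $w$-components of the large examples from $\lambda_\mu+O(1)$ to independent $\mathcal N(k_\mu,1)$ variables changes $\ln Z^{\mathbf k}$ by $o(NR)$ whp.

**Proof of Theorem 1, lower bound.** Fix $R_1$ large in terms of $K$. Give $\mathbf k\in\mathbb Z^m$ independent coordinates, with $\pi(0)=1-\frac1{2m}$ and $\pi(k)\propto k^{-2}$ for $k\ne0$. Use the test $\sum\pi(\mathbf k)Z^{\mathbf k}$, after replacing $x_\mu$ by $\sqrt{1-\eta}\,x_\mu+\sqrt\eta\,g_\mu$ whenever $k_\mu=0$.

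The vector that rounds the large $\lambda_\mu$ and vanishes elsewhere has $-\ln\pi(\mathbf k)=o(N)(1+R)$. Suppose that $R\le R_1$ and $A(1-\eta)\le\ell^3$. Then (A), (E) and Proposition 5, applied conditionally on $\Xi$, give
$$N^{-1}\ln Z\ge\sup_{q\le1-\sqrt\eta}[A(q)-J(q)]-o(1).\tag{10}$$
Here we used $J(q/(1-\eta))=J(q)+o(1)$ in this range.

If $R>R_1$, use the same test with the examples having $k_\mu=0$ ignored. Then (5)–(6) give $\ln Z\ge NR/4\ge NK$.

It remains to treat the fine scales when $R\le R_1$. Whp $\|X\|_F\le e^\ell$. For a grid point $q_k=1-t\ge1-\sqrt\eta$, put $q_k'=1-t(1+1/m)$. By (1),
$$\prod_\mu f_{q_k'}(u\cdot x_\mu)\ge e^{L(q_k)}/C\quad\text{whenever }|u-u_{q_k}|\le\sqrt t\,e^{-2\ell}.$$
These $u$ have uniform measure at least $(\sqrt t\,e^{-2\ell}/3)^N$. Apply (A) to the test $\sum_k\frac1{2k^2}\int\prod_\mu f_{q'_k}(u\cdot x_\mu)\,du$. Since $J(q_k)\ge\ell^2/5$, whp
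$$\ln Z\ge L(q)-(1+o(1))NJ(q)\quad\text{at all grid points }q\ge1-\sqrt\eta .\tag{11}$$

If $A(1-\eta)>\ell^3$, then (11) and Lemma 6 give $\ln Z\ge NK$. Otherwise (10), (11) and Lemma 6 cover every grid point. ∎

**Proof of Theorem 1, upper bound.** We prove slightly more. One may append an extra example with the known value $\lambda_0=\sqrt{NR_+}$, for fixed $R_+\in(0,1]$, provided that $L(q)$ is replaced by $L(q)+NR_+q/2$ in $\Gamma$. This is simply one more large example below, with $R+R_+$ in place of $R$.

We may assume $\Gamma(1+\epsilon)\le K$. Lemma 6 then forces $R\le R_1$ and $A(1-\eta)\le\ell^3$. By (A), it suffices to bound the likelihood ratio $Z^\Xi$ of the law of $X$ given such a $\Xi$. Under that law, example $\mu$ is drawn from $P^b$ or from $\delta_{\lambda_\mu}$. Let $U_\mu$ be the corresponding function of (B), and set
$$Z^{(r)}(X)=\int\prod_\mu U_\mu(\sqrt r\,w'\cdot x_\mu,\,1-r)\,dw' .$$

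Each $Z^{(r)}$ is a test. By the differentiation theorem for measures, $Z^\Xi\le\liminf_{r\to1}Z^{(r)}$ almost surely, including on the singular part. So it is enough to bound $Z^{(r)}$, with a failure probability that is uniform in $r\ge1-\eta$.

Put $\rho=w\cdot w'$, $s=1-\rho^2$ and $t_i=(1+1/m)^{-i}$. We split the integral at $s=\sqrt\eta$. Whp all the arrays of coordinates and noises used below have Euclidean norm at most $e^\ell$.

*The part $s<\sqrt\eta$.* Averaging over the $z_\mu$ turns the integrand into $\prod U_\mu(\pm\sqrt{1-t}\,\lambda_\mu,t)$, where $t=1-r\rho^2\in[s,2\sqrt\eta]$. The density of $\rho$ is at most $\sqrt N\,t^{(N-3)/2}$. The large examples contribute at most $t^{-o(N)}e^{O(N)}$.

For the small examples, choose $t'=t_i$ as in (1). Choose also a grid point $q$, depending only on $i$, with $e^{-5\ell}\le(1-q)/t_i\le e^{-4\ell}$. By (1), they contribute at most $C\prod_{\rm small}f^b_{1-t_i}(\pm u_q\cdot x_\mu)$. Now apply (A), under the unconditional law, to the tests
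$$\prod_\mu\Big[\big(1-\tfrac1{2m}\big)f^b_{1-t_i}(\pm u_q\cdot x_\mu)+\tfrac1{2m}\Big].$$
Whp, simultaneously for all $i$, the contribution is at most $CNi^2(2m)^ne^{L(q)}$.

Since $\frac12\ln(1/t)=J(q)+O(\ell)$ and $J(q)\ge\ell^2/5$, the averaged integral is at most
$$\sup_{q_k\ge1-\sqrt\eta}\exp\big[L(q_k)-(1-o(1))NJ(q_k)\big].$$
This is at most one, because $\Gamma(1+\epsilon)\le K$. By Markov's inequality, this part of $Z^{(r)}$ is whp at most $N$.

*The part $s\ge\sqrt\eta$.* Write $z_\mu=\sqrt{1-\kappa}\,z_\mu'+\sqrt\kappa\,z''_\mu$, with $\kappa=e^{-4\ell}$, and average over $z''$ only. The $\mu$th factor becomes
$$U_\mu\big(\sqrt r\,w'\cdot(\lambda_\mu w+\sqrt{1-\kappa}\,z_\mu'),\,t\big),\qquad t=1-r+r\kappa s\in[\kappa s,2\kappa].$$

Define new data $x'_\mu=(\sqrt{1-\eta}\,\lambda_\mu+\sqrt\eta\,g_\mu)w+z'_\mu$, with independent standard Gaussian $g_\mu$. Choose $t'=t_i$ as in (1), and replace the first argument of $U_\mu$ by $\sqrt{1-t'}\,w'\cdot x'_\mu$. The sum of the squared changes is at most
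$$Ce^{2\ell}(t^2+\kappa^2s+\eta)=O(t/m).$$
By (1), the averaged integral is at most $C\sum_iZ^{(1-t_i)}(X')$, a sum of $O(m\ell^2)$ tests. By (A), this is whp at most $e^{o(N)}$ times the likelihood ratio of $X'$ given $\Xi$.

Since $\varphi_\eta\le\eta^{-1/2}\varphi_1$, that ratio is at most $\eta^{-(n+1)/2}Z^{\mathbf k}(X')$, where $k_\mu=\sqrt{1-\eta}\,\lambda_\mu$ on large examples. The prefactor is $e^{o(N)}$. Markov's inequality, (E) and Proposition 5 now give, for the two parts together,
$$N^{-1}\ln Z^{(r)}\le\sup_{q\le1-\eta}\big[(1+\epsilon/2)A(q)-J(q)\big]+o(1).$$
Rounding $q$ up to the grid does not decrease $A$ and changes $J$ by $o(1)$. Lemma 6 completes the proof. ∎

For the next proofs write $\chi_q=\ln f_q(\sqrt q\,\lambda+\sqrt{1-q}\,\xi)$. Note that
$$\chi_q\le J(q)+1+\tfrac12(\lambda^2+\xi^2).\tag{12}$$

**Proof of Theorem 2(b).** If $P^s$ is discrete, (2) gives $\liminf_{q\to1}\Psi/J\ge p$. So $mp\le(1-\epsilon)N$ in either case. The hypothesis on $m$ and monotonicity give $\frac mN\Psi\le(1-\epsilon)J+o(1)$, uniformly on $[0,1)$. We claim that whp
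$$L(q)/N\le(1-\epsilon/3)J(q)+o(1)\quad\text{at all grid points.}\tag{13}$$

Apply (3) at $q=\delta$ and let $\delta\to0$. As $J(\delta)=O(\delta^2)$, this gives $mE[\lambda^2;|\lambda|\ge\ell^2]=o(N)$. By (12), truncating every term of $L(q)$ at $B=J(q)+1+\ell^4$ therefore changes it by $o(N)$ whp, uniformly in $q$.

By (C), for $0<s\le1/B$,
$$\ln E\,e^{s\min(\chi_q,B)}\le s(1+CBs)\Psi(q).$$
For fixed $\zeta>0$, the truncated sum thus exceeds $(1+\zeta)m\Psi+\zeta N(1+J)$ with probability at most $e^{-N^{0.9}}$. A union bound proves (13) for $J(q)\le e^{N^{0.6}}$.

For the remaining grid points, let $p_q$ be the Lebesgue density of $P_q$. It is at most $(1-q)^{-1/2}$. For an example drawn from $P^c$, the mean of $p_q(u_q\cdot x)$ is at most $2\exp(e^{\sqrt N})$. Apply Markov's inequality to the product over these examples, with failure probability $1/(Nk^2)$ at $q_k$. Whp this gives $L(q)\le(n_s+1)J(q)$, where $n_s$ is the number of examples drawn from $P^s$. Since $n_s\le(1-\epsilon/2)N$ whp, (13) follows.

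Append an example $x_0$ with $\lambda_0=\sqrt{NR_+}$. By (13), $J\ge q^2/4$ and the strengthened upper bound, the enlarged data whp have log-likelihood ratio at most $N(CR_+^2+o(1))$.

For any estimator $\hat w(X)$ and fixed $\rho>0$, put $\theta=\rho\sqrt{NR_+}$. Then $e^{-\theta^2/2}\cosh(\theta\,\hat w\cdot x_0)$ is a test. On the event $|\hat w\cdot w|\ge\rho$, its logarithm is whp at least $NR_+\rho^2/2-o(N)$. For small $R_+$, (A) forces this event to have vanishing probability. ∎

**Proof of Theorem 2(a).** The learner may add noise and discard examples. Replacing $P$ by $P_r$, with $r$ close enough to one, we may assume that $P$ has a density $f$.

The tail hypothesis gives $\overline{\lambda^2}=o(N)$, so $m^*(\delta)\to\infty$ by (D). We may therefore take $m=\lceil(1+\epsilon/2)m^*(\delta)\rceil$. Then $\Psi(\delta)\le C\omega$, where $\omega=N/m$. Moreover, some grid point $q\ge\delta$ has $m\Psi(q)\ge(1+\epsilon/4)NJ(q)$.

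Truncate $\chi_q$ at $J(q)+1+s_NN$, where $s_N\to0$ slowly. By (12) and the tail hypothesis, this lowers the mean of $L(q)$ by $o(N)$. By (C), the truncated sum has variance $o((m\Psi(q))^2)$. Theorem 1 now gives $Z\ge e^{cN}$ whp, for some fixed $c>0$.

We next show that small overlaps cannot account for this. Put $b^2=\frac4\delta\ln(2+1/\omega)$ and $p=P(|\lambda|>b)$. By (3),
$$p\le E[\lambda^2;|\lambda|>b]\le C\omega,\qquad P(|\lambda|\ge t)\le Ce^{-\delta t^2/4}\quad(0\le t\le b).\tag{14}$$
Extend the notation $g\mapsto g_\rho$ linearly. For $\rho\le1/2$, Mehler's formula shows that it sends a unit mass at $\lambda$ to a function of $L^2(\gamma)$-norm at most $(1+\rho)e^{\rho\lambda^2/2}$.

Let $g=f\,1\{|\lambda|\le b\}$. Then $\|\sqrt{g_\delta}-1\|_2^2\le2\Psi(\delta)+2p\le C\omega$. For a small fixed $\theta>0$, Cauchy–Schwarz and (14) give
$$\|g_{\theta\delta}-1\|_2\le2\int|g_\delta-1|\,e^{\theta y^2/2}\,d\gamma\le C\sqrt\omega .$$
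The Hermite expansion then yields $\|g_\rho\|_2^2\le(1-p)^2+C\rho\omega$ for $\rho\le\theta\delta$.

Put $v(\lambda)=\rho\lambda^2\,1\{|\lambda|>b\}$ and $\tilde f=fe^{-v}$. Using $p\le\min(1,C\omega)$, we obtain
$$\|\tilde f_\rho\|_2^2\le\big(\|g_\rho\|_2+(1+\rho)p\big)^2\le1+C\sqrt\rho\,\omega .$$
This bounds $\int\tilde f(w\cdot x)\tilde f(w'\cdot x)\,d\gamma$ whenever $|w\cdot w'|\le\rho$.

Let $w'$ be a posterior sample. The triple $(X,w,w')$ has density $Z^{-1}\prod f(w\cdot x_\mu)f(w'\cdot x_\mu)$ with respect to Gaussian data and two independent uniform directions. By (14), each of $\sum v(w\cdot x_\mu)$ and $\sum v(w'\cdot x_\mu)$ exceeds $cN/4$ with probability at most $C\rho$. Hence
$$\Pr(|w\cdot w'|\le\rho)\le o(1)+C\rho+e^{-cN/2+C\sqrt\rho N}.$$
For small fixed $\rho$ this is eventually below $1/2$, and then $Q_m\ge\rho^2/2$. ∎

**Proof of Corollary 3.** If $\overline{\lambda^2}=\infty$, then $\Psi=\infty$ on $(0,1)$ by (3). Also $N^{-1}\sum\lambda_\mu^2\to\infty$ for every $\alpha>0$, while the noise matrix has operator norm $O(\sqrt N)$. The top singular vector of $X$ therefore aligns with $w$, and $\alpha^*=0$.

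Assume now that $\overline{\lambda^2}<\infty$, so that the tail hypothesis of Theorem 2(a) holds. Let $p_s$ be the mass of the singular part of $P$. Truncating the density of the absolutely continuous part gives a decomposition as in Theorem 2(b), with $p=p_s+o(1)$. Thus
$$\min\{\inf J/\Psi,\ 1/p_s\}\le\alpha^*\le\inf J/\Psi .$$
If the singular part is discrete, then $\inf J/\Psi\le1/p_s$ by (2). This proves (i). In general, since $\Psi\le J+q\overline{\lambda^2}/2$, it shows that $\alpha^*>0$ exactly when $\Psi(q)=O(q^2)$ as $q\to0$.

Suppose that $\Psi(q)=O(q^2)$. The bound $\Psi(q)\ge q(\overline\lambda)^2/2$ gives $\overline\lambda=0$. Taking $b^2=\frac8q\ln\frac1q$ in (3) gives
$$P(|\lambda|\ge b)=O\big(q^2/\ln(1/q)\big)=O(b^{-4}\ln b).$$

Conversely, assume these two conditions and take $b^2=\frac1{2q}\ln\frac1q$. Then $E[\lambda^2;|\lambda|>b]=O(q)$, so the part $|\lambda|>b$ contributes $O(q^2)$ to the upper bound in (2).

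Let $\lambda,\lambda'$ be independent draws from $P$ conditioned on $[-b,b]$. Their mean is $O(q)$ and their third absolute moment is bounded. Put $s=q/(1-q^2)$. By Mehler's formula, the divergence of their smoothed law is at most $(1+q^2)Ee^{s\lambda\lambda'}-1$. Since $E|\lambda|^j\le Cb^{j-3}$ for $j\ge3$,
$$Ee^{s\lambda\lambda'}\le1+O(q^2)+Cs^3e^{sb^2}=1+O(q^2).$$
This proves (ii).

For (iii), put $L_1=\sum\ln\frac{dP}{d\gamma}(\lambda_\mu)$, so that $L_1/N$ converges in mean. By (A), $-s\le\ln Z\le L_1+s$ except with probability $2e^{-s}$. Hence $N^{-1}\ln Z$ is uniformly integrable.

Again by (A), whp $L(q_k)\le L_1+\ln(N(k+1)^2)$ for all $k$. So only values of $q$ bounded away from one matter in $\Gamma$. There, Lemma 6 and (2) give $L/N\to\alpha\Psi$ uniformly, in probability. Apply Theorem 1 with $K$ large, and let $\epsilon\to0$. ∎

The main qualitative conclusion of [1,2], that zero mean causes retarded learning, thus holds for a fixed law exactly when its tail is $O(t^{-4}\ln t)$. A Student law has a retarded phase if and only if it has at least four degrees of freedom. With three degrees of freedom and unit variance, $\alpha_{lb}=\infty$ while $\alpha^*=0$. For mixtures of Gaussians and for discrete laws, the two cases examined in [2], the threshold is the one-dimensional infimum of Corollary 3(i), whatever the order of the transition. These results concern learners with unlimited computing power, and we make no claim about efficient algorithms.

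[1] D. Herschkowitz and M. Opper, Phys. Rev. Lett. **86**, 2174 (2001).

[2] A. Buhot, M. B. Gordon and J.-P. Nadal, *Rigorous bounds to retarded learning*, Phys. Rev. Lett. **88**, 099801 (2002). The preprint prints $\alpha_{lb}$ with exponent $-1$; its numerical values use $-2$, as in [1].

[3] P. Reimann and C. Van den Broeck, Phys. Rev. E **53**, 3989 (1996).

[4] A. Buhot and M. B. Gordon, Phys. Rev. E **57**, 3326 (1998).

[5] L. Miolane, *Fundamental limits of low-rank matrix estimation: the non-symmetric case*, arXiv:1702.00473.

[6] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[7] OpenAI, *The free energy of the spherical random perceptron*, preprint (2026), github.com/openai/math.

[8] I. Zadik, M. J. Song, A. S. Wein and J. Bruna, *Lattice-based methods surpass sum-of-squares in clustering*, arXiv:2112.03898.

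[9] J. Bruna, O. Regev, M. J. Song and Y. Tang, *Continuous LWE*, STOC 2021.

[10] P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[11] A. Kupavskii and D. Zakharov, *Spread approximations for forbidden intersections problems*, Adv. Math. **445** (2024).

[12] J.-C. Mourrat, *Hamilton–Jacobi equations for mean-field disordered systems*, Ann. H. Lebesgue **4** (2021).

[13] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, *Optimality and sub-optimality of PCA I*, arXiv:1807.00891.

[14] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
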